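# Can a Learned Model Know Where It Is Wrong? The Limits of Error-Adaptive Conservatism in Model-Based Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based offline reinforcement learning (RL) must distrust the transitions that its model gets wrong. The DOMAIN algorithm estimates the model's actual error at each state–action pair, using the data that trained the model, and normalizes the estimates into a sampling distribution for its penalty. This paper asks when that distribution can be estimated at all. For Gaussian dynamics with $m$ outputs and mean in an arbitrary convex class, we prove that

$$(\text{risk of the model})\times(\text{risk of the error estimate})\ \gtrsim\ (\text{minimax risk})^2/m,$$

up to a logarithmic factor that disappears on the data distribution. The bound holds for every learner, every error estimator and every distribution shift. It survives normalization under a necessary condition on the effective dimension. For fixed $m$, it follows that a model's errors can be learned with vanishing relative risk if and only if the model is rate-suboptimal. For linear dynamics, the bound is attained by the ordinary uncertainty bonus, which never looks at a next state.

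## I. Introduction

Offline RL learns a policy from a fixed set of transitions. Model-based methods enlarge this set with rollouts of a learned model. Since the model is imperfect, they penalize the rollouts, either by an uncertainty score [2], [3] or through value regularization [4].

Liu *et al.* [1] argue that uncertainty scores are unreliable and that value regularization should treat accurate and inaccurate rollouts differently. Their algorithm, DOMAIN, estimates the divergence $g(s,a)$ between the learned and true transition laws with two discriminators. It then draws the penalized pairs from a distribution $\omega$ weighted by $g$. Their analysis takes for granted that these weights track the error.

However, the discriminators see no real data beyond what the model has seen. **Can the same data reveal how wrong a model is without allowing a better model?** There are two reasons to think they might. The size of an error is one number, whereas correcting it takes $m$ signed numbers. A learner may also choose its model so as to make the errors predictable. We show that, for convex classes, the room left by these two effects is sharply limited. Table I places the result among earlier work.

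**Table I. Results on estimating a model's error.**

| Work | Target | Setting | Conclusion |
|---|---|---|---|
| Cai and Guo [10] | total estimation error | sparse linear regression | minimax rates |
| Gollakota *et al.* [11] | pointwise loss, including label noise | a fixed binary predictor | equivalence with multicalibration auditing |
| This paper | pointwise model error, raw or normalized | every convex class, any shift | finite-sample trade-off with model accuracy |

The contributions are:

1. A lower bound on the product of the model's risk and the error estimator's risk. It requires no knowledge of the minimax rate of the class.
2. The same bound for DOMAIN's normalized distribution, and a characterization of the learners whose errors can be learned.
3. A matching upper bound for linear dynamics, at every output dimension and every level of model accuracy.

Section II reviews related work and Section III fixes the setting. Section IV defines the risks and outlines the construction. Section V states the theorems, Section VI examines their hypotheses, and Section VII concludes. All proofs are in the Appendix.

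## II. Related Works

**Model error in offline RL.** The two-discriminator estimate of a dynamics ratio is due to Eysenbach *et al.* [5]. Niu *et al.* [6] turned it into a sampling distribution for penalizing an external simulator. DOMAIN applies it to a model fitted on the offline data itself. Lu *et al.* [7] measured empirically how well uncertainty scores track true model errors.

**Loss estimation.** Estimating the realized total loss of an estimator is a classical problem [9]. Cai and Guo [10] determined its rates for rate-optimal estimators in sparse regression, and found that it is often impossible. Lahlou *et al.* [8] train a second network to predict pointwise errors, and Bengs *et al.* [12] exhibit failures of loss-minimization approaches to epistemic uncertainty.

The closest result in spirit is that of Gollakota *et al.* [11]: a loss predictor that beats a classifier's own estimate witnesses a failure of multicalibration. Their target is affine in the true label probability, so it carries the sign of the error. A divergence carries neither sign nor direction, and their argument does not apply to it.

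**Our work.** We know of no earlier lower bound on pointwise error estimation that holds for all convex classes. Our tools are Hoeffding's decomposition [14], the Gaussian channel identities [15], [16] and Sinkhorn scaling [18]. Choosing a good observation time by a pigeonhole argument is an idea from stochastic localization [16], [17].

## III. Preliminaries

**Offline data.** Let $\mathcal X$ be a finite set of state–action pairs. The output $y=(s',r)\in\mathbb R^m$ at $x\in\mathcal X$ has law

$$T_\mu(\cdot\mid x)=\mathcal N(\mu(x),I_m).$$

Known nonsingular covariances reduce to this case by whitening. The dataset consists of fixed pairs $x_1,\dots,x_n$ with independent outputs. The model buffer is a fixed distribution $\rho$ on $\mathcal X$, which need not overlap the data. We write $\|f\|_\rho^2=\sum_x\rho(x)|f(x)|^2$.

**Model class.** Let $\mathcal F$ be a class of mean functions that is closed under multiplication by scalars in $[0,1]$, and put

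$$\mathcal F^+=\{(f+f')/2:\ f,f'\in\mathcal F\}\supseteq\mathcal F.$$

The main case is a **convex class**. After subtracting one of its members it has this form, and $\mathcal F^+=\mathcal F$. Examples include linear models, kernel balls and Lipschitz classes. If $\mathcal F$ consists of neural networks of a given width with a linear last layer, then $\mathcal F^+$ lies among the networks of twice that width.

**Adaptive sampling distribution.** A *learner* maps the data to any conditional law $\widehat T$, which need not be Gaussian. If $\hat\mu$ is the mean of $\widehat T$, its error is

$$g(x)=2\,\mathrm{KL}\big(\widehat T(\cdot\mid x)\,\|\,T_\mu(\cdot\mid x)\big)=|\mu(x)-\hat\mu(x)|^2+k(x). \tag{1}$$

Here $k(x)=2\,\mathrm{KL}(\widehat T(\cdot\mid x)\,\|\,\mathcal N(\hat\mu(x),I_m))\ge0$ depends only on $\widehat T$. Define

$$e=\sqrt g,\qquad G=\|e\|_\rho^2,\qquad \omega(x)=\rho(x)g(x)/G,$$

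with $\omega=\rho$ if $G=0$. This is DOMAIN's distribution, normalized over the buffer.

The text of [1] specifies the KL divergence, and we follow it. Its displayed Eq. (10) omits the logarithm. For $\widehat T=\mathcal N(\hat\mu,I_m)$, that expression equals $\exp g(x)$.

## IV. Methodology

### A. Risks of a Model and Its Auditor

An *auditor* sees the data and the learned model. It returns either an estimate $\hat e\ge0$ of $e$ or a distribution $\hat\omega$ on the support of $\rho$. The learner and auditor may be randomized, designed jointly and computationally unbounded. This includes discriminators, ensembles, sample splitting and unlimited model rollouts.

With suprema over $\mu\in\mathcal F^+$, define

$$U=\sup\mathbb E\,G,\qquad V=\sup\mathbb E\,\|\hat e-e\|_\rho^2,\qquad W=\sup\mathbb E\big[G\cdot\mathrm{Hel}^2(\hat\omega,\omega)\big],$$

where $\mathrm{Hel}^2(\hat\omega,\omega)=\sum_x(\sqrt{\hat\omega(x)}-\sqrt{\omega(x)})^2$. Thus $U$ is the model's risk, while $V/U$ and $W/U$ are the auditor's relative risks. The trivial auditor $\hat e=0$ has $V/U=1$.

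The benchmark is the minimax risk

$$R=\inf_{\tilde\mu}\ \sup_{\mu\in\mathcal F}\ \mathbb E\,\|\tilde\mu-\mu\|_\rho^2.$$

By (1), $R\le U$. We assume $R>0$ and $U<\infty$, and write $L=1+\log(mU/R)$.

### B. The Two-Copy Construction

An accurate auditor places $\mu(x)$ near a known sphere around $\hat\mu(x)$. But a sum of two independent random vectors $\xi,\xi'$ with similar covariances $\Sigma,\Sigma'$ cannot lie on a sphere. For every center $a$, the quantity $|\xi+\xi'-a|^2$ contains the term $2\langle\xi-\mathbb E\xi,\xi'-\mathbb E\xi'\rangle$. This term is uncorrelated with the rest and has variance $4\operatorname{tr}(\Sigma\Sigma')$.

The difficulty is that the covariances must be similar *after* the data are seen. Two independent environments may remain uncertain at different pairs or in orthogonal directions. Algorithm 1 prevents this by giving them a long common history.

**Algorithm 1: a hard environment for a given learner and auditor.**

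1. Draw $\theta$ from a nearly least favorable prior, and observe it with a precision that grows with time.
2. At time 1, run the learner and auditor. Use their outputs to construct a bounded approximation $\xi$ of $\theta$.
3. Choose a time $t$ at which a matrix entropy of the posterior covariances of $\xi$ changes little over $[t,t+h]$.
4. Draw $\theta'$ from the posterior at time $t$, and output $\sqrt{2h}\,(\theta+\theta')/2$.

## V. Theoretical Analysis

Throughout, $c>0$ is a universal constant.

### A. Accuracy Limits Self-Assessment

**Theorem 1.** *(a) For every class, design and buffer, every learner and auditor satisfy*

$$UV\ \ge\ \frac{c\,R^2}{m\,L^2}.$$

*(b) If $\rho$ is the empirical distribution of $x_1,\dots,x_n$, then $UV\ge cR^2/m$.*

See Appendices B and C for the proof. Part (a) needs no coverage assumption. Read in reverse, it says that self-knowledge implies room for improvement. If an auditor achieves $V\le\delta^2U$, then some learner has risk $O(\delta\sqrt m\,L)\cdot U$ on $\mathcal F$.

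Extra data of proportional size do not change this. Giving the auditor $K$ independent outputs at each $x_i$ lowers the minimax risk by a factor of at most $K$ (Lemma 1). For a model with $U=O(R)$ and fixed $m$ and $K$, the relative risk $V/U$ therefore stays bounded away from zero.

### B. Normalization Does Not Remove the Limit

DOMAIN needs the errors only up to a common factor, which could be easier. Let

$$\Omega=\sup\Big\{\|f\|_\rho^2:\ f\in\operatorname{conv}\mathcal F-\operatorname{conv}\mathcal F,\ \ \sum_{i}|f(x_i)|^2\le1\Big\}.$$

This squared modulus of continuity [19] measures the hardest one-dimensional subproblem, so $R/\Omega$ is an effective number of unknown parameters. If $\rho$ is at most $\kappa$ times the empirical distribution, then $\Omega\le\kappa/n$.

**Theorem 2.** *If $R\ge2^{14}m\Omega$, every learner and auditor satisfy*

$$UW\ \ge\ \frac{c\,R^2}{m\,L^2}.$$

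The proof is in Appendix B. The weight $G$ in $W$ can be removed under a moment condition. If $\sup\mathbb E\,G^2\le KU^2$, then Cauchy–Schwarz and $\mathrm{Hel}^2\le2$ give $\sup\mathbb E\,\mathrm{Hel}^2\ge(W/U)^2/(2K)$.

This error passes directly to the critic. In [1, Eq. (14)] the penalty is $\eta=(\omega-d)/d_\beta$, where $d$ is the data distribution and $d_\beta$ is the training mixture. Using $\hat\omega$ in place of $\omega$ gives a penalty $\hat\eta$ with

$$\mathbb E_{d_\beta}|\hat\eta-\eta|=\|\hat\omega-\omega\|_1\ge\mathrm{Hel}^2(\hat\omega,\omega).$$

Under these conditions, the worst-case error in the penalty of a rate-optimal model does not vanish as the dataset grows.

### C. Errors Are Learnable Exactly When the Model Is Improvable

**Theorem 3.** *Let $\mathcal F$ be convex and fix any learner. With the infimum taken over auditors,*

$$\frac{c}{mL^2}\Big(\frac RU\Big)^2\ \le\ \inf\frac VU\ \le\ \frac RU .$$

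*If $R\ge2^{14}m\Omega$, the same holds for $W$, with upper bound $4R/U$. Hence, along any sequence of such problems with bounded $m$, the relative risk can tend to zero if and only if $U/R\to\infty$.*

The proof is in Appendix D. The theorem separates two uses of discriminator weights. A fixed external simulator, as in [6], keeps its error as data accumulate, so its errors become learnable whenever $R\to0$. A model fitted to the same data, as in [1], has learnable errors only if the fit wastes the data.

### D. Uncertainty Estimation Attains the Bound

Consider the linear class $\mathcal F=\{x\mapsto\Theta\varphi(x):\Theta\in\mathbb R^{m\times p}\}$. Suppose $\Lambda=\sum_i\varphi(x_i)\varphi(x_i)^\top$ is invertible, and let $\ell(x)=\varphi(x)^\top\Lambda^{-1}\varphi(x)$. Then $\sqrt\ell$ is the usual elliptical bonus [13].

**Theorem 4.** *(a) For every $m$, $\rho$ and $a\ge1$, there is a learner with $U=aR$ for which $\hat e=\sqrt{am\ell}$ and $\hat\omega\propto\rho\ell$ give*

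$$UV\le2R^2/m,\qquad UW\le8R^2/m.$$

*(b) For the least-squares model with unit covariance, the auditor $\hat e=\sqrt\ell\;\mathbb E\chi_m$ is exactly minimax, with $V/U=\operatorname{Var}(\chi_m)/m$. Here $\chi_m$ is the norm of a standard Gaussian vector in $\mathbb R^m$.*

Both parts are short Gaussian calculations, given in Appendix E. Thus Theorem 1(b) is sharp up to its constant, and Theorems 1(a) and 2 are sharp up to $O(L^2)$. Errors do become more predictable as $m$ grows, but for linear dynamics the uncertainty bonus already captures that gain.

## VI. Examples

**The dimension condition is needed.** Take the linear class with $p=1$, the least-squares model, and $\rho$ equal to the data distribution. Then $g(x)=\varphi(x)^2|\widehat\Theta-\Theta|^2$, so $\omega$ is known and $W=0$. Here $R=m/n=m\Omega$. The threshold in Theorem 2 therefore has the right order.

**Convexity is needed.** Take $m=1$, $n$ distinct pairs, uniform $\rho$, and means in $\{-1,1\}^n$. The minimax risk is bounded below by a positive constant, so the model $\mathcal N(0,1)$ is rate-optimal. Yet its error $g\equiv1$ is known exactly. The theorems exclude this by requiring the auditor to work on averages of environments as well.

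## VII. Conclusion

For convex classes of Gaussian dynamics with a fixed number of outputs, the data reveal where a model is wrong exactly when they support a much better model. Three limitations remain.

1) The noise is Gaussian, and the design and buffer are fixed. Buffers that change with the learned policy are not covered.

2) The bounds are worst-case statements about orders of magnitude; the unoptimized proof gives $c=10^{-14}$. We do not know whether $L$ can be removed in general.

3) The results concern the accuracy of DOMAIN's weights. They do not bound the return of its policy, and the better learner they guarantee need not be efficient.

## Supplementary Materials (Appendix)

### A. Notation and Lemmas

Let $A\mu=(\mu(x_1),\dots,\mu(x_n))$, so that a dataset is $A\mu$ plus standard Gaussian noise. For a random function $f$, put $\|f\|_*^2=\mathbb E\|f\|_\rho^2$.

*Case V* refers to Theorem 1, with $\varepsilon^2=V$. *Case W* refers to Theorem 2, with $\varepsilon^2=W$. In Case W, define $\hat u=\sqrt{\hat\omega/\rho}$ on the support of $\rho$. Then

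$$\|\hat u\|_\rho=1,\qquad G\cdot\mathrm{Hel}^2(\hat\omega,\omega)=\|\sqrt G\,\hat u-e\|_\rho^2. \tag{S.1}$$

Since $U\ge R$, both theorems are immediate unless $\varepsilon\le\sqrt R/100$. We assume this in Appendices A–C.

We use two standard identities [15], [16]. Let $\theta$ take finitely many values, and let $Y_t=tA\theta+Z_t$ for an independent Brownian motion $Z$. Suppose the increments of $Z$ after time $t_0$ are independent of $(\theta,\mathcal H_{t_0})$, and let $\mathcal H_t$ add the increments of $Y$ on $[t_0,t]$. Then, for every real function $\zeta$ of $\theta$,

$$I(\theta;\mathcal H_{t_1}\mid\mathcal H_{t_0})=\frac12\int_{t_0}^{t_1}\mathbb E\big|A\theta-\mathbb E[A\theta\mid\mathcal H_t]\big|^2dt, \tag{S.2}$$

$$\mathbb E\operatorname{Var}(\zeta\mid\mathcal H_{t_0})-\mathbb E\operatorname{Var}(\zeta\mid\mathcal H_{t_1})=\int_{t_0}^{t_1}\mathbb E\big|\operatorname{Cov}(A\theta,\zeta\mid\mathcal H_t)\big|^2dt. \tag{S.3}$$

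**Lemma 1.** *Let $R(t)$ be the minimax risk on $\mathcal F$ at noise variance $1/t$. Then $R(t)\ge R/t$ for $t\ge1$. Moreover, some finitely supported prior $\nu$ on $\mathcal F$ has Bayes risk at least $R/5$ at noise variance $1/4$.*

**Proof.** Dividing a dataset by $\sqrt t$ gives data of noise variance $1/t$ from $\mu/\sqrt t\in\mathcal F$. Estimating this function and rescaling shows that $R\le tR(t)$.

Suppose the second claim fails. By the minimax theorem for finite parameter sets [20], each finite subset of $\mathcal F$ admits an estimator with risk at most $2R/9$ on it, at noise variance $1/4$.

For each $\mu$, consider the estimators with risk at most $2R/9$ at both $\mu$ and $0$. They form a bounded convex subset of $L^2$ under the data law at $0$. This subset is closed, by Fatou's lemma and the equivalence of the Gaussian laws, and so it is weakly compact. The finite intersection property gives $R(4)\le2R/9<R/4$, a contradiction. ∎

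**Lemma 2 (two copies).** *Let $\theta,\theta'\in\mathcal F$ be finitely valued and independent given a $\sigma$-field $\mathcal G$. Let $\alpha\in(0,1]$ and $\vartheta=\alpha(\theta+\theta')/2$. Assume:*

- *There is a $\mathcal G$-measurable $D$ such that $D-A\vartheta$ is standard Gaussian and independent of $\vartheta$.*
- *For each $x$, $\xi(x)$ and $\xi'(x)$ are the projections of $\theta(x)$ and $\theta'(x)$ onto a $\mathcal G$-measurable ball of radius $b(x)$.*
- *$\|b\|_*\le8\sqrt U$, and $\|\theta-\xi\|_*,\ \|\theta'-\xi'\|_*\le4\varepsilon$.*

*Given $\mathcal G$, let $\Sigma_x,\Sigma'_x$ be the covariances of $\xi(x),\xi'(x)$, and let $\Gamma,\Gamma'$ be the covariance operators of $\xi,\xi'$ on $L^2(\rho;\mathbb R^m)$. Then*

$$\frac{\alpha^2}{2}\Big(\mathbb E\sum_x\rho(x)\sqrt{\operatorname{tr}\Sigma_x\Sigma_x'}\ -\ \mathbf 1_{\text{Case W}}\ \mathbb E\sqrt{\operatorname{tr}\Gamma\Gamma'}\Big)\le324\sqrt U\,\varepsilon.$$

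**Proof.** Run the learner and auditor on $D$ with a fresh random seed, and add the seed to $\mathcal G$. Since $\vartheta\in\mathcal F^+$, their risk bounds apply to the resulting error $e$. Define

$$N(x)=\Big(\big|\tfrac\alpha2(\xi(x)+\xi'(x))-\hat\mu(x)\big|^2+k(x)\Big)^{1/2}.$$

By (1), $\|N-e\|_*\le4\varepsilon$. Put $\widehat N=\hat e$ in Case V and $\widehat N=\|N\|_\rho\,\hat u$ in Case W. The triangle inequality and (S.1) give $\|N-\widehat N\|_*\le9\varepsilon$.

Given $\mathcal G$, the values of $N(x)$ differ by at most $2b(x)$. Hence $N\le B:=\mathbb E[N\mid\mathcal G]+2b$, where $\|B\|_*\le18\sqrt U$. Likewise $\widehat N\le B'$, where $B'=\hat e$ in Case V and $B'=\|B\|_\rho\hat u$ in Case W. In both cases $B'$ is $\mathcal G$-measurable and $\|B'\|_*\le18\sqrt U$. Since $|N^2-\widehat N^2|\le(B+B')|N-\widehat N|$, Cauchy–Schwarz gives

$$\mathbb E\sum_x\rho(x)\,\mathbb E\big[(N(x)^2-\widehat N(x)^2)^2\mid\mathcal G\big]^{1/2}\le36\sqrt U\cdot9\varepsilon. \tag{S.4}$$

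Now condition on $\mathcal G$, and let $\bar\xi,\bar\xi'$ be the centered versions of $\xi,\xi'$. Expanding the squares shows that $N(x)^2-\widehat N(x)^2$ is a function of $\theta$, plus a function of $\theta'$, plus

$$\frac{\alpha^2}2\Big(\langle\bar\xi(x),\bar\xi'(x)\rangle-\mathbf 1_{\text{Case W}}\ \hat u(x)^2\langle\bar\xi,\bar\xi'\rangle_\rho\Big).$$

By independence, this last term is orthogonal to the first two, so its $L^2$ norm is at most that of the sum. The two inner products have $L^2$ norms $\sqrt{\operatorname{tr}\Sigma_x\Sigma'_x}$ and $\sqrt{\operatorname{tr}\Gamma\Gamma'}$. Apply the triangle inequality, sum over $x$ using $\sum_x\rho(x)\hat u(x)^2=1$, and compare with (S.4). ∎

For an $m\times m$ matrix $0\preceq\Sigma\preceq vI$ with eigenvalues $p_j$, define

$$\Psi_v(\Sigma)=\sum_jp_j\big(1+\log(v/p_j)\big)\ \ge0,$$

where zero eigenvalues contribute zero.

**Lemma 3.** *Let $\Sigma,\Sigma'$ be i.i.d. random matrices between $0$ and $vI$, with $\mathbb E\Sigma\preceq\Sigma_0\preceq vI$. Put $\Delta=\Psi_v(\Sigma_0)-\mathbb E\Psi_v(\Sigma)$. Then $\Delta\ge0$ and*

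$$\sqrt m\ \mathbb E\sqrt{\operatorname{tr}\Sigma\Sigma'}\ \ge\ \mathbb E\operatorname{tr}\Sigma-\Delta.$$

**Proof.** Let $\bar\Sigma=\mathbb E\Sigma$. Each summand of $\Psi_v$ is increasing on $[0,v]$, so eigenvalue monotonicity gives $\Psi_v(\Sigma_0)\ge\Psi_v(\bar\Sigma)$.

Let $(p_i,u_i)$ and $(q_j,w_j)$ be the eigenpairs of $\Sigma$ and $\bar\Sigma$. Almost surely the range of $\Sigma$ lies in that of $\bar\Sigma$, so terms with $q_j=0$ vanish below. Using $p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$,

$$\Delta\ge\Psi_v(\bar\Sigma)-\mathbb E\Psi_v(\Sigma)=\mathbb E\sum_{i,j}\langle u_i,w_j\rangle^2\Big(p_i\log\frac{p_i}{q_j}-p_i+q_j\Big)\ge\mathbb E\big\|\Sigma^{1/2}-\bar\Sigma^{1/2}\big\|_F^2.$$

The mean minimizes expected squared distance, and therefore

$$\mathbb E\operatorname{tr}(\Sigma^{1/2}\Sigma'^{1/2})=\mathbb E\operatorname{tr}\Sigma-\mathbb E\big\|\Sigma^{1/2}-\mathbb E[\Sigma^{1/2}]\big\|_F^2\ge\mathbb E\operatorname{tr}\Sigma-\Delta.$$

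Finally, $\operatorname{tr}(\Sigma^{1/2}\Sigma'^{1/2})\le\sqrt m\,\|\Sigma^{1/2}\Sigma'^{1/2}\|_F=\sqrt{m\operatorname{tr}\Sigma\Sigma'}$. ∎

### B. Proof of Theorem 1(a) and Theorem 2

**Step 1: a bounded approximation.** Draw $\theta\sim\nu$ from Lemma 1, and let $Y_t=tA\theta+Z_t$. Run the learner and auditor on the dataset $Y_1$, and set:

- in Case V, $J=1$ and $b=\hat e$;
- in Case W, $J=1+\lfloor\sqrt{G/U}\rfloor$ and $b=J\sqrt U\,\hat u\ge\sqrt G\,\hat u$.

Let $\xi(x)$ be the projection of $\theta(x)$ onto the ball with center $\hat\mu(x)$ and radius $b(x)$. By (1), $|\theta-\xi|\le(e-b)_+$ pointwise. In both cases,

$$\|\theta-\xi\|_*\le\varepsilon,\qquad\|b\|_*\le2\sqrt U. \tag{S.5}$$

Also $\mathbb EJ\le2$. Comparison with the distribution $(2^{-j})_{j\ge1}$ shows that $J$ has entropy at most $\log4$.

**Step 2: posterior variance remains.** For $t\ge1$, let $\mathcal H_t^0$ be generated by the seed and $(Y_s)_{s\le t}$, and let $\mathcal H_t$ also contain $J$. Put $M(t)=\|\theta-\mathbb E[\theta\mid\mathcal H_t]\|_*^2$, and define $M^0(t)$ similarly. Both are nonincreasing. We have $M(1)\le M^0(1)\le R$ and $M^0(4)\ge R/5$.

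We claim that $M(3)\ge R/6$. In Case V this holds because $M=M^0$. In Case W, rescaling $f$ in the definition of $\Omega$ gives

$$\|f\|_\rho^2\le\Omega\,(1+|Af|^2)\qquad\text{for all }f\in\operatorname{conv}\mathcal F-\operatorname{conv}\mathcal F. \tag{S.6}$$

Let $\delta_t=\mathbb E[\theta\mid\mathcal H_t]-\mathbb E[\theta\mid\mathcal H^0_t]$. The variable $J$ is a function of $\theta$ and $\mathcal H_1^0$. Subtracting the two instances of (S.2) and using the chain rule gives

$$\frac12\int_3^4\mathbb E|A\delta_t|^2dt=I(J;\mathcal H^0_4\mid\mathcal H^0_3)\le\log4.$$

Since $M^0(t)-M(t)=\|\delta_t\|_*^2$, inequality (S.6) yields

$$M(3)\ge\int_3^4M(t)\,dt\ge R/5-4\Omega\ge R/6.$$

Now put $\Sigma_x(t)=\operatorname{Cov}(\xi(x)\mid\mathcal H_t)\preceq b(x)^2I$ and $S(t)=\mathbb E\sum_x\rho(x)\operatorname{tr}\Sigma_x(t)$. By (S.5), $|\sqrt{S(t)}-\sqrt{M(t)}|\le\varepsilon$. Hence

$$R/8\le S(t)\le2R\qquad(1\le t\le3). \tag{S.7}$$

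**Step 3: in Case W, the variance is spread out.** Let $C_t$ be the covariance operator of $\theta$ on $L^2(\rho;\mathbb R^m)$ given $\mathcal H_t$. For an orthonormal basis $(v_j)$ of this space, put

$$\zeta_j=\langle v_j,\theta-\mathbb E[\theta\mid\mathcal H_t]\rangle_\rho,\qquad f_j=\mathbb E[\zeta_j\theta\mid\mathcal H_t],\qquad\lambda_j=\tfrac12\mathbb E\big[|\zeta_j|\mid\mathcal H_t\big].$$

Splitting $\zeta_j$ into its positive and negative parts shows that $f_j\in\lambda_j(\operatorname{conv}\mathcal F-\operatorname{conv}\mathcal F)$. By (S.6),

$$\|C_t\|_F^2=\sum_j\|f_j\|_\rho^2\le\Omega\sum_j\big(\lambda_j^2+|Af_j|^2\big).$$

Here $\sum_j\lambda_j^2\le\frac14\operatorname{tr}C_t$. By (S.3), $\int_1^2\sum_j\mathbb E|Af_j|^2dt=M(1)-M(2)\le R$. Therefore

$$\int_1^2\mathbb E\|C_t\|_F^2\,dt\le\tfrac54\,\Omega R. \tag{S.8}$$

**Step 4: a good time.** Define

$$\Phi(t)=\mathbb E\sum_x\rho(x)\,\Psi_{b(x)^2}(\Sigma_x(t)).$$

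The law of total covariance and Lemma 3 show that $\Phi$ is nonincreasing. The log-sum inequality, (S.5) and (S.7) give

$$\Phi(1)\le S(1)\Big(1+\log\frac{4mU}{S(1)}\Big)\le9RL.$$

Set $h=1/(432L)$. Since $\Phi\ge0$,

$$\int_1^2\big(\Phi(t)-\Phi(t+h)\big)dt\le h\,\Phi(1)\le R/48.$$

Apply Markov's inequality with factor 3 to this integral and, in Case W, to (S.8). We obtain a deterministic $t\in[1,2]$ such that

$$\Phi(t)-\Phi(t+h)\le R/16,\qquad\text{and in Case W also}\quad\mathbb E\|C_t\|_F^2\le4\Omega R. \tag{S.9}$$

**Step 5: branching.** Given $\mathcal H_t$, draw an independent copy $\theta'$ of $\theta$. Observe it on $[t,t+h]$ through a path $Y'$ with drift $A\theta'$ and fresh Brownian noise. Let $\xi'$ be its projection onto the balls of Step 1, and let $\mathcal G$ be generated by $\mathcal H_t$ and both paths.

Given $\mathcal G$, the copies are independent, and each has the posterior determined by $\mathcal H_t$ and its own path. Thus $\Sigma_x=\Sigma_x(t+h)$, and $\Sigma_x,\Sigma'_x$ are i.i.d. given $\mathcal H_t$. Put

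$$D=\frac{(Y_{t+h}-Y_t)+(Y'_{t+h}-Y'_t)}{\sqrt{2h}}.$$

Then $D-\sqrt{2h}\,A(\theta+\theta')/2$ is standard Gaussian and independent of $(\theta,\theta')$. So Lemma 2 applies with $\alpha=\sqrt{2h}$.

Lemma 3, applied conditionally on $\mathcal H_t$, combines with (S.7) and (S.9) to give

$$\mathbb E\sum_x\rho(x)\sqrt{\operatorname{tr}\Sigma_x\Sigma'_x}\ \ge\ \frac{S(t+h)-R/16}{\sqrt m}\ \ge\ \frac R{16\sqrt m}.$$

In Case W, let $\bar\Gamma=\mathbb E[\Gamma\mid\mathcal H_t]$. Then $\mathbb E[\operatorname{tr}\Gamma\Gamma'\mid\mathcal H_t]=\|\bar\Gamma\|_F^2$, and

$$0\preceq\bar\Gamma\preceq\operatorname{Cov}(\xi\mid\mathcal H_t)\preceq2C_t+2\operatorname{Cov}(\theta-\xi\mid\mathcal H_t).$$

Jensen's inequality, (S.5), (S.9) and $R\ge2^{14}m\Omega$ now give

$$\mathbb E\sqrt{\operatorname{tr}\Gamma\Gamma'}\le4\sqrt{\Omega R}+2\varepsilon^2\le\frac R{32\sqrt m}+2\varepsilon^2.$$

In both cases, Lemma 2 yields

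$$\frac{hR}{32\sqrt m}\le324\sqrt U\varepsilon+2h\varepsilon^2\le325\sqrt U\varepsilon.$$

Substituting $h=1/(432L)$ and squaring proves both statements. ∎

### C. Proof of Theorem 1(b)

Here $|Af|^2=n\|f\|_\rho^2$, which lets us make the two posteriors identical. Keep $\nu$, $Y_t$ and $M^0$ as above, and write $I_t=I(\theta;Y_t)$. By (S.2),

$$I_4-I_1=\frac n2\int_1^4M^0(t)\,dt\ge\frac{3nR}{10}.$$

Among couplings of $\nu$ with itself, let $\pi$ minimize

$$I_\pi(\theta;\theta')+\tfrac1{32}\,\mathbb E_\pi|A(\theta-\theta')|^2.$$

This entropic transport problem has a unique minimizer, which is a row and column scaling of the kernel $\exp(-|A(\theta-\theta')|^2/32)$ [18, Prop. 4.3]. By symmetry,

$$\pi(\theta,\theta')=w(\theta)\,w(\theta')\exp\big(-|A(\theta-\theta')|^2/32\big).$$

**The copies are far apart.** Two independent posterior draws given $Y_1$ form a competing coupling. Its mutual information is at most $I_1$, and it has $\mathbb E|A(\theta-\theta')|^2\le2nR$. Hence $I_\pi\le I_1+nR/16$.

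On the other hand, draw $(\theta,\theta')\sim\pi$ and generate $Y_4$ from $\theta$. Comparing its law with $\mathcal N(4A\theta',4I)$ gives

$$I_4\le I_\pi+I(\theta;Y_4\mid\theta')\le I_\pi+2\,\mathbb E_\pi|A(\theta-\theta')|^2.$$

Together these inequalities give $\mathbb E_\pi\|\theta-\theta'\|_\rho^2\ge R/10$.

**The posteriors coincide.** Take $\alpha=1/2$, and let $D$ be $A(\theta+\theta')/4$ plus independent standard Gaussian noise. The log-likelihood contains the cross term $-\langle A\theta,A\theta'\rangle/16$, and $\log\pi$ contains its negative. So $\theta$ and $\theta'$ are i.i.d. given $D$.

Run the learner and auditor on $D$, and let $\mathcal G$ be generated by $D$ and the seed. With $\bar\theta=\mathbb E[\theta\mid\mathcal G]$, we have $\|\theta-\bar\theta\|_*^2\ge R/20$.

Define $\xi,\xi'$ by projection onto the balls with center $4\hat\mu-\bar\theta$ and radius $b=4\hat e$. Averaging over $\theta'$ gives, pointwise,

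$$|\theta+\bar\theta-4\hat\mu|\le4\,\mathbb E[e\mid\theta,\mathcal G].$$

Hence $\|\theta-\xi\|_*\le4\varepsilon$, and likewise for $\theta'$. Also $\|b\|_*\le8\sqrt U$. Since $\Sigma_x=\Sigma'_x$,

$$\mathbb E\sum_x\rho(x)\sqrt{\operatorname{tr}\Sigma_x^2}\ \ge\ \frac{(\sqrt{R/20}-4\varepsilon)^2}{\sqrt m}\ \ge\ \frac R{30\sqrt m}.$$

Lemma 2 gives $R/(240\sqrt m)\le324\sqrt{UV}$. ∎

### D. Proof of Theorem 3

The lower bounds are Theorems 1(a) and 2. For the upper bounds, take an estimator $\tilde\mu$ with risk arbitrarily close to $R$, and set $\hat e=(|\tilde\mu-\hat\mu|^2+k)^{1/2}$. By (1), $|\hat e-e|\le|\tilde\mu-\mu|$ pointwise, so $\inf V\le R$.

Given any $\hat e$, choose $\hat u\ge0$ with $\|\hat u\|_\rho=1$ and $\hat e=\|\hat e\|_\rho\hat u$ on the support of $\rho$. Then

$$\|\sqrt G\,\hat u-e\|_\rho\le\big|\|e\|_\rho-\|\hat e\|_\rho\big|+\|\hat e-e\|_\rho\le2\|\hat e-e\|_\rho.$$

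By (S.1), $\hat\omega=\rho\hat u^2$ has $W\le4V$.

For bounded $m$, the lower bound stays away from zero whenever $R/U$ does, and the upper bound vanishes with $R/U$. This gives the equivalence. ∎

### E. Proof of Theorem 4

Let $\hat\mu$ be the least-squares fit and $\bar\ell=\sum_x\rho(x)\ell(x)$. Then $\hat\mu(x)-\mu(x)\sim\mathcal N(0,\ell(x)I_m)$.

Give the rows of $\Theta$ independent $\mathcal N(0,\tau\Lambda^{-1})$ priors. Given the data,

$$\mu(x)-\hat\mu(x)\sim\mathcal N\Big(-\frac{\hat\mu(x)}{1+\tau},\ \frac{\tau\,\ell(x)}{1+\tau}I_m\Big).$$

The mean of this law has second moment $m\ell(x)/(1+\tau)$. As $\tau\to\infty$, the Bayes risk for estimating $\mu$ therefore tends to $m\bar\ell$, and that for estimating $|\mu-\hat\mu|$ tends to $\bar\ell\operatorname{Var}(\chi_m)$. The estimators $\hat\mu$ and $\sqrt\ell\,\mathbb E\chi_m$ have exactly these risks at every $\mu$. Thus $R=m\bar\ell$, and (b) follows.

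For (a), output $\mathcal N(\hat\mu(x),\sigma_x^2I_m)$, where $\sigma_x\ge1$ solves $\sigma_x^2-1-\log\sigma_x^2=(a-1)\ell(x)$. Then $k=(a-1)m\ell$, so

$$\mathbb Eg(x)=am\ell(x),\qquad\operatorname{Var}g(x)=2m\ell(x)^2.$$

Hence $U=aR$. Where $\ell(x)=0$ we have $\hat e(x)=e(x)=0$, and elsewhere

$$\mathbb E\big(\sqrt{g(x)}-\sqrt{\mathbb Eg(x)}\big)^2\le\frac{\operatorname{Var}g(x)}{\mathbb Eg(x)}=\frac{2\ell(x)}a.$$

Summing gives $V\le2R/(am)$, so $UV\le2R^2/m$. The bound on $UW$ follows from $W\le4V$ in Appendix D. ∎
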